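# Online Label Shift: Optimal Dynamic Regret from a Fixed Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns unsupervised online label shift, in which a classifier must follow drifting class proportions without seeing labels. Baby et al. (2023) obtain the optimal dynamic regret by re-weighting the classifier with the output of an online regression oracle, either FLH-FTL or Aligator. Their proof imports the minimax squared-error rates of these oracles from two separate papers. We give one short, self-contained proof for both. It bounds the error on a single block of rounds, takes a square root, and sums over a regular grid. The resulting bound has no explicit dependence on the number of classes. A brief induction covers oracles that are run separately on each coordinate. We also show that the learning rate printed for FLH-FTL must be enlarged for the published dependence on the number of classes to hold.

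## 1 Introduction

A deployed classifier often meets class frequencies that differ from those of its training set. Under *label shift*, these frequencies move while the distribution of features within each class stays the same. They can then be estimated from unlabeled data by inverting a confusion matrix (Lipton et al., 2018). Wu et al. (2021) and Bai et al. (2022) treated the online version of the problem under convexity assumptions.

Baby et al. (2023) removed those assumptions. Consider $K$ classes, $T$ rounds, total drift $V_T$, and a confusion matrix with least singular value $\sigma$. Their main theorem, the upper bound in their Section 3.1, states that

$$
E[R_{\rm dynamic}(T)]=\tilde O\left(\frac{K^{1/6}T^{2/3}V_T^{1/3}}{\sigma^{2/3}}+\frac{\sqrt{KT}}{\sigma}\right) \tag{1}
$$

for an algorithm that is not told $V_T$. They apply the Cauchy–Schwarz inequality over the whole horizon and then quote a $T^{1/3}V_T^{2/3}$ bound on the oracle's total squared error. The difficulty lies in that quoted bound. For Aligator, it rests on a partition adapted to the unknown signal and a geometric cover of each piece (Baby et al., 2021). For FLH-FTL, it rests on the KKT conditions of an offline optimization problem (Baby and Wang, 2021). Recent reductions avoid the KKT analysis (Wang et al., 2026a,b), for example by constructing a random comparator that rarely switches.

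In this paper, we prove (1) without any of these constructions. Our contributions are as follows.

- **A direct proof for both oracles.** One inequality for a block of rounds, summed over a regular grid, gives (1) without its factors of $K$ (Theorem 2). No regret or approximation theorem is quoted.
- **Coordinatewise oracles.** If each class has its own copy of the oracle, the same grid and a short induction give (1) as displayed. This also reproves the expected squared-error rate that the original proof imports.
- **The learning rate.** Baby et al. (2023) print a rate for FLH-FTL that is $K$ times smaller than their own tuning rule permits. At that rate the factor $K^{1/6}$ in (1) is false. We prove the bound with $K^{1/3}$ in its place and show that this exponent cannot be lowered (Proposition 5).

**Notes on technical novelties.** The simplification comes from taking the square root *before* summing over blocks. The squared error on a block is quadratic in that block's drift. Earlier proofs therefore approximate the signal in a way that depends on where it drifts. The square root is linear in the drift, so the drift terms add up to at most $V_T$ wherever the blocks are cut. The block inequality uses standard tools, and blocks of fixed length are familiar from Besbes et al. (2015). Our contribution is to show that these suffice here, and to extend the grid argument to squared error by Lemma 8. Appendix B gives detailed credit.

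## 2 Problem Setup

Write $[T]=\{1,\dots,T\}$, let $\Delta_K$ be the probability simplex, and let $\|\cdot\|$ be the Euclidean norm. All intervals consist of integers. An interval is *dyadic* if it equals $[i2^k,(i+1)2^k-1]$ for integers $i,k\ge0$. Two dyadic intervals are either nested or disjoint. The notation $\tilde O$ suppresses constants, powers of $\log T$ and, as in (1), the Lipschitz constant of the losses.

The label marginals $q_1,\dots,q_T\in\Delta_K$ form a fixed unknown sequence, and $V_T=\sum_{t=2}^T\|q_t-q_{t-1}\|_1$. Independently in each round, nature draws $y_t\sim q_t$ and then $x_t\sim Q_0(\cdot\mid y_t)$. The learner sees only $x_t$. It holds a classifier $f_0:\mathcal X\to\Delta_K$ trained under a label marginal $q_0$ with positive entries.

The learner estimates $q_t$ by solving the following problem.

**Definition 1 (online regression).** Independent vectors $z_1,\dots,z_T\in\mathbb R^d$ satisfy $\|z_t\|\le B$ and have unknown means $\theta_t$. In round $t$, an oracle uses $z_1,\dots,z_{t-1}$ to form a prediction $p_t$. For an interval $I=[a,b]\subseteq[T]$, the error and the drift on $I$ are

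$$
S(I)=\sum_{t\in I}E\|p_t-\theta_t\|^2,\qquad V(I)=\sum_{t=a+1}^{b}\|\theta_t-\theta_{t-1}\|.
$$

## 3 Unsupervised Online Label Shift

This section recalls the method of Baby et al. (2023), writes its two oracles as one procedure, and states the guarantees. The proofs are in Appendix C.

### 3.1 Algorithm and performance guarantees

We use the assumptions of the original theorem. We make explicit the condition $q_t\in\mathcal D$, which its proof also uses.

**Assumption 1.** The learner knows $q_0$ and the confusion matrix $C_{ij}=E_{x\sim Q_0(\cdot\mid j)}f_0(i\mid x)$, and $\sigma:=\sigma_{\min}(C)>0$.

**Assumption 2.** A compact convex set $\mathcal D\subseteq\Delta_K$ contains every $q_t$. The loss $L_t(p)$ of re-weighting with $p$ in round $t$ is nonnegative and $G$-Lipschitz on $\mathcal D$.

> **Algorithm 1: RegressAndReweight** (Baby et al., 2023). In round $t$:
>
> 1. Obtain $p_t$ from the oracle, and let $\hat q_t$ be its Euclidean projection onto $\mathcal D$.
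> 2. Predict label $i$ with probability proportional to $\hat q_t(i)f_0(i\mid x_t)/q_0(i)$.
> 3. Give $z_t=C^{-1}f_0(x_t)$ to the oracle.

The dynamic regret is $R_{\rm dynamic}(T)=\sum_{t=1}^T\big(L_t(\hat q_t)-L_t(q_t)\big)$.

Both oracles combine running averages under the loss $\ell_t(y)=\|y-z_t\|^2$.

> **Algorithm 2: aggregation of running averages.** The inputs are a learning rate $\alpha$ and a pool of intervals $J\subseteq[T]$, called experts. Each expert starts with weight $u_1^J=1$. In round $t$:
>
> 1. Each $J\ni t$ proposes the average $m_t^J$ of the $z_s$ with $s\in J$ and $s<t$. An empty average is $0$.
> 2. Predict $p_t=\sum_{J\ni t}w_t^Jm_t^J$, where $w_t^J=u_t^J/\sum_{J'\ni t}u_t^{J'}$.
> 3. For $J\ni t$, set $u_{t+1}^J=u_t^Je^{-\alpha\ell_t(m_t^J)}/Z_t$, where $Z_t=\sum_{J\ni t}w_t^Je^{-\alpha\ell_t(m_t^J)}$. Leave the other weights unchanged.

By the definition of $Z_t$, Step 3 preserves the total weight. The two oracles differ only in their pools.

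- **Aligator** (Baby et al., 2021) uses the dyadic intervals contained in $[T]$. There are at most $\sum_{k\ge0}T/2^k=2T$ of them.
- **FLH-FTL** (Hazan and Seshadhri, 2007) uses the $T$ intervals $[j,T]$. In round $t$, the $T-t$ experts that have not started still have weight $1$, so $w_t^J=u_t^J/t$. Thus the expert starting at $t+1$ receives probability $1/(t+1)$, and the updated probabilities of the others are multiplied by $t/(t+1)$. This is the usual FLH recursion.

An oracle can be run *jointly* on the vectors $z_t$, as FLH-FTL is in Baby et al. (2023). It can also be run *coordinatewise*, as $K$ scalar copies. Aligator was published for scalar data and admits either reading, so we cover both.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Run Algorithm 1 with FLH-FTL or Aligator and any learning rate $0<\alpha\le\sigma^2/8$. Put*

$$
\Lambda=\frac{2\ln(2T)}{\alpha},\qquad h=\log_2(2T),
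$$

*and let $\kappa=1$ for a joint oracle and $\kappa=K$ for a coordinatewise one. Then*

$$
E[R_{\rm dynamic}(T)]\le G\left(3\kappa^{1/6}\Lambda^{1/3}T^{2/3}V_T^{1/3}+\sqrt{2h\kappa\Lambda T}\right).
$$

*In particular, $\alpha=\sigma^2/8$ gives $\Lambda=16\ln(2T)/\sigma^2$, and (1) holds in all four cases. The algorithm uses neither $V_T$ nor $G$.*

**Remark 3.** Dividing $\alpha$ by a power of $\log T$ does not affect (1). For a joint oracle, (1) holds for every $\alpha$ between $\sigma^2/(8\sqrt K)$ and $\sigma^2/8$.

**Remark 4.** Baby et al. (2023, Appendix F) tune FLH-FTL by the rule $\alpha=1/(8B^2)$. They insert $B=\sqrt K/\sigma$, although their Appendix C shows that $B=1/\sigma$ is valid. The sharper value gives our choice $\sigma^2/8$. At their printed rate $\sigma^2/(8K)$, Theorem 2 gives (1) with $K^{1/3}$ in place of $K^{1/6}$ and everything else unchanged.

No analysis can improve that exponent at the printed rate.

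**Proposition 5.** *For every $K\ge16$ there is an instance with $T=K^2$, $\sigma=G=1$ and $V_T\le2K$ on which Algorithm 1, using joint FLH-FTL with $\alpha=1/(8K)$, has regret at least $K^2/16$.*

On these instances the right side of (1) is $\tilde O(K^{11/6})$. It remains $o(K^2)$ if the exponent $1/6$ is replaced by any number below $1/3$.

## 4 Conclusion

The optimal dynamic regret for unsupervised online label shift follows from comparing the oracle with an average that restarts on a regular grid. The spacing of the grid appears only in the analysis, which is why the learner need not know the drift. The argument may also apply to other tracking problems with Lipschitz losses and bounded unbiased observations.

# Appendix

## A Limitations

Like the theorem it reproves, Theorem 2 is a bound in expectation for unbiased observations. It does not recover the high-probability or adversarial guarantees in the works below. We do not revisit the supervised results or the minimax lower bounds of Baby et al. (2023).

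## B Related work

**Online total variation denoising.** Baby et al. (2021) is the closest earlier analysis. It cuts the signal into $O(T^{1/3}V_T^{2/3})$ pieces according to its local variation, and covers each piece by logarithmically many experts. Chatterjee and Goswami (2022) prove an oracle inequality in expectation and combine it with approximation results for functions of bounded variation. Our Lemma 6 is an elementary form of the local estimates in these papers, and we pass to expectations as Chatterjee and Goswami do. We dispense with the approximation step that follows in both. The induction in Lemma 8 is in the spirit of the dyadic subdivision of Birman and Solomjak (1967).

**Dynamic regret for curved losses.** Zhang et al. (2025) avoid the KKT analysis of Baby and Wang (2021) by using continuous exponential weights and Gaussian comparators. Wang et al. (2026a,b) give the simplest general reductions we know, and their rates for strongly convex losses are already free of the dimension. These reductions take a switching or interval regret theorem on an enlarged domain as input, and then approximate the moving comparator. In our proof, Lemma 6 takes the place of that input, and for joint oracles only a summation remains.

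**Sleeping experts and fixed blocks.** The conserved-weight argument goes back to Freund et al. (1997). The view of FLH as an aggregation of sleeping experts is from Adamskiy et al. (2016), and dyadic pools appear in Daniely et al. (2015). Besbes et al. (2015) and Zhang et al. (2018) balance the length of blocks against the drift to obtain $T^{2/3}V_T^{1/3}$ regret for convex losses. Bai et al. (2022) do so for label shift. We apply this device to the estimation error, so $L_t$ need not be convex.

## C Omitted proofs from Section 3

Lemmas 6 and 8 concern either oracle in the setting of Definition 1, with $0<\alpha\le1/(8B^2)$. The quantities $\Lambda$ and $h$ are as in Theorem 2.

**Lemma 6 (one block).** *Every dyadic interval $I\subseteq[T]$ satisfies $S(I)\le\Lambda+|I|\,V(I)^2$.*

*Proof.* Write $I=[a,b]$. Take $J=I$ for Aligator and $J=[a,T]$ for FLH-FTL.

The Hessian of $e^{-\alpha\ell_t(y)}$ is a positive multiple of $2\alpha(y-z_t)(y-z_t)^\top-\mathrm{Id}$. It is negative semidefinite for $\|y\|\le B$, because $8\alpha B^2\le1$. Jensen's inequality therefore gives $Z_t\le e^{-\alpha\ell_t(p_t)}$. Since $u_a^J=1$ and the total weight is at most $2T$,

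$$
2T\ \ge\ u_{b+1}^J\ \ge\ \exp\Big(\alpha\sum_{t\in I}\big(\ell_t(p_t)-\ell_t(m_t^J)\big)\Big).
$$

If $y$ depends only on $z_1,\dots,z_{t-1}$, then $E\ell_t(y)=E\|y-\theta_t\|^2+E\|z_t-\theta_t\|^2$. Taking logarithms and then expectations yields

$$
S(I)\le\frac{\ln(2T)}{\alpha}+\sum_{t\in I}E\|m_t^J-\theta_t\|^2 .
$$

The term with $t=a$ is $\|\theta_a\|^2\le B^2$. For $t>a$, the average $m_t^J$ has variance at most $B^2/(t-a)$, and its mean lies within $V(I)$ of $\theta_t$. The sum is thus at most $B^2(2+\ln T)+|I|V(I)^2$. Finally, $B^2(2+\ln T)\le(2+\ln T)/(8\alpha)\le\ln(2T)/\alpha$. ∎

We will sum this bound over a grid that is regular except at the two ends of $[T]$.

**Lemma 7 (grid).** *For every real $n\ge1$, the set $[T]$ splits into $M\le 2T/n+2h$ dyadic intervals, each of length at most $n$.*

*Proof.* Take the maximal dyadic intervals among those that lie in $[T]$ and have length at most $n$. They partition $[T]$, and at most $2T/n$ of them are longer than $n/2$. By maximality, each remaining one is half of a dyadic interval containing $0$ or $T+1$. So at most two of each length remain, and there are at most $h$ lengths. ∎

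Given $V=V([T])>0$, we use the spacing

$$
n=(\Lambda T^2/V^2)^{1/3}. \tag{2}
$$

This is at least $1$, since $V\le2BT$ and $\Lambda\ge16B^2\ln2>4B^2$. When $V=0$, the bounds below follow by letting $n\to\infty$.

**Proof of Theorem 2 for joint oracles.** Label shift gives $Ef_0(x_t)=Cq_t$, and $\|f_0(x_t)\|\le1$. Hence $z_t=C^{-1}f_0(x_t)$ fits Definition 1 with $\theta_t=q_t$ and $B=1/\sigma$. Projection onto $\mathcal D$ does not increase the distance to $q_t$, so for any oracle

$$
E[R_{\rm dynamic}(T)]\le G\sum_{t=1}^TE\|p_t-q_t\|. \tag{3}
$$

Summing over the blocks $I$ of the grid, we obtain

$$
\begin{aligned}
\sum_{t=1}^TE\|p_t-q_t\|
&\le_{(a)}\sum_I\sqrt{|I|\,S(I)}\\
&\le_{(b)}\sum_I\Big(\sqrt{\Lambda|I|}+nV(I)\Big)\\
&\le_{(c)}\sqrt{\Lambda TM}+nV\\
&\le_{(d)}\sqrt{2h\Lambda T}+(\sqrt2+1)(\Lambda T^2V)^{1/3}.
\end{aligned}
$$

Line (a) is Cauchy–Schwarz within a block. Line (b) uses Lemma 6 and $|I|\le n$. Line (c) uses Cauchy–Schwarz and $\sum_IV(I)\le V$. Line (d) uses Lemma 7 and (2). Since $V\le V_T$, the claim follows. ∎

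For coordinatewise oracles, squared errors must be added across classes before a root is taken. The next lemma makes the squared error itself linear in the drift, so that the same grid applies.

**Lemma 8 (bisection).** *Every dyadic interval $I\subseteq[T]$ satisfies $S(I)\le\Lambda+2V(I)\sqrt{\Lambda|I|}$.*

*Proof.* Put $r(I)=V(I)\sqrt{|I|/\Lambda}$. We show $S(I)\le\Lambda(1+2r(I))$ by induction on $|I|$. If $r(I)\le2$, which includes singletons, Lemma 6 gives $S(I)\le\Lambda(1+r(I)^2)\le\Lambda(1+2r(I))$. If $r(I)>2$, the halves $I_1,I_2$ of $I$ satisfy $r(I_1)+r(I_2)\le r(I)/\sqrt2$, so

$$
S(I)=S(I_1)+S(I_2)\le\Lambda\big(2+\sqrt2\,r(I)\big)\le\Lambda\big(1+2r(I)\big).\qquad∎
$$

**Proof of Theorem 2 for coordinatewise oracles.** Summing Lemma 8 over the grid with spacing (2) gives

$$
S([T])\le\Lambda M+2V\sqrt{\Lambda n}\le2h\Lambda+4(\Lambda^2TV^2)^{1/3}.
$$

Apply this to each coordinate $k$, with $B=1/\sigma$ and drift $V^{(k)}=\sum_{t=2}^T|q_t(k)-q_{t-1}(k)|$. These drifts add up to $V_T$, so concavity gives $\sum_k(V^{(k)})^{2/3}\le K^{1/3}V_T^{2/3}$. Therefore

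$$
\sum_{t=1}^TE\|p_t-q_t\|\le\Big(T\sum_{t=1}^TE\|p_t-q_t\|^2\Big)^{1/2}\le\sqrt{2hK\Lambda T}+2K^{1/6}(\Lambda T^2V_T)^{1/3},
$$

and (3) completes the proof. ∎

It remains to give the example for the printed learning rate. It plays no part in the proof of Theorem 2.

**Proof of Proposition 5.** Let $x_t=y_t$, and let $f_0(x)=e_x$ be the corresponding basis vector, so that $C=\mathrm{Id}$. Take $q_0$ uniform, $\mathcal D=\Delta_K$ and $L_t(p)=\|p-q_t\|$. Let $q_t$ alternate between $e_1$ and $e_2$ in runs of $K$ rounds. Then $V_T=2(K-1)$, and $z_t=q_t$ is deterministic.

Every expert's loss lies in $[0,2]$, so one update multiplies a weight by at most $e^{2\alpha}$. Fix $t\ge8K$. Each of the $2K$ experts $J=[j,T]$ with $0\le t-j<2K$ has

$$
w_t^J=u_t^J/t\le e^{4K\alpha}/t<2/t.
$$

Together, these experts have probability at most $1/2$.

Every older expert averages at least $2K$ consecutive observations. Complete periods of length $2K$ make up at least half of them, so the first two coordinates of its average are each at least $1/4$. Hence $p_t(1),p_t(2)\ge1/8$.

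The vector $p_t$ is nonnegative and its entries sum to at most $1$. Its projection onto $\Delta_K$ therefore adds the same nonnegative number to each coordinate. One of $q_t(1),q_t(2)$ is zero, so $L_t(\hat q_t)-L_t(q_t)\ge1/8$. This holds in at least $K^2-8K\ge K^2/2$ rounds, and the regret in every other round is nonnegative. ∎
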